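# NP-hardness of improving on compositional dissipativity bounds for networks of system abstractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The QSR dissipativity of a large network is usually inferred from supply rates of its subsystems. This paper shows that improving on this inference is NP-hard in the worst case, even when the subsystems are fixed. We consider discrete time networks with a stable linear interconnection and no algebraic loops. The subsystems may be finite abstractions that have a dead zone and return to rest, or contractive Lipschitz systems that are asymptotically linear for small and large signals. The specification is a gain or passivity type inequality that must tolerate a small interconnection error. Two performance levels are attached to a network: that of its linearizations, which are assumed stable, and the best level certified by subsystem supply rates with memory and $Q\preceq0$. Whenever they differ, we prove that it is NP-hard to decide which of them is nearly the true level of a lift of the network. A lift joins copies of the same subsystems to copies of the same interconnection through lossless couplings. For finite abstractions no larger gap is possible. In the second part of the paper, the result is extended to networks of bounded degree.

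**Key words.** Dissipativity, passivity, abstraction, compositional verification, computational complexity

## 1. Introduction

Finite state models describe software, quantized devices and abstractions of continuous plants. One such model can be analyzed exhaustively. A network of them cannot, since its state set grows exponentially with the number of subsystems.

Dissipativity [23] offers a way around this growth. One finds a quadratic supply rate for each subsystem and checks a single matrix inequality for the interconnection [18][2][16]. Agarwal, Sajja, Antsaklis and Gupta [1] studied how the matrices $Q$, $S$ and $R$ pass between a system and its abstraction, with this use in large networks as a motivation. Related work treats systems over finite alphabets [22], quantized implementations [24] and compositional symbolic models [21].

A supply rate discards most of what is known about a subsystem, and the resulting bound can be very conservative. An abstraction, however, is known exactly. It is natural to ask whether some other scalable method could use this knowledge to guarantee a better bound.

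Two lines of work bear on this question. The first shows that multiplier tests become exact when the class of systems is enlarged. Examples are the lossless S-procedure [17], the lifting theorem for the structured singular value [4], and the theorem of Kharitenko and Scherer on Kronecker lifts of Lur'e systems [15]. There the offending subsystem is selected from an uncertainty class, and nothing is said about other algorithms. The second line proves hardness for particular models, including the structured singular value [8][13], saturated linear systems [7] and, recently, dissipated energy in quadratic systems [6]. Those results do not locate the onset of hardness for a given set of subsystems.

The main contribution of this paper is to locate it at the dissipativity bound. Fix a network satisfying the assumptions of Section 2: the subsystems have finite gain, forget their past and are asymptotically linear, and the linearized networks are stable. Let $\nu_{\rm lin}$ be the shortage of dissipativity of the linearized networks, and let $\nu_{\rm diss}$ be the best compositional bound. Theorem 3.1 states that, if $\nu_{\rm lin}<\nu_{\rm diss}$, it is NP-hard to distinguish lifts that perform nearly at level $\nu_{\rm lin}$ from lifts that perform nearly at level $\nu_{\rm diss}$. Performance is measured with a small tolerance to interconnection errors. The reduction is not allowed to choose the subsystems, and it does not increase the norm of the interconnection.

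The proof uses a new hard problem. It is NP-hard to tell a subspace that contains a nonzero 0–1 vector from one in which every vector spreads its energy over many orders of magnitude. Coupling copies of a network through a subspace of the first kind reproduces all of its trajectories. Coupling them through a subspace of the second kind makes the subsystems act linearly.

Several ideas come from the theory of approximation algorithms. Turning a gap of a convex relaxation into a hardness result is the theme of [20]. Assignments are encoded in a subspace in [14][9]. Our tensoring argument is in the spirit of [11], and biased product distributions are used in [10]. The difficulty of rounding vectors with entries of many magnitudes is discussed in [5].

Section 2 describes the systems and the dissipativity notions. Section 3 contains the main results and Section 4 gives examples. Section 5 treats sparse interconnections, and Section 6 concludes. The longer proofs are in the Appendix.

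| Notation | Meaning |
|---|---|
| $\lvert\cdot\rvert$, $\lvert\cdot\rvert_\infty$ | Euclidean norm and maximum norm of a vector |
| $\Vert\cdot\Vert$ | $\ell_2$ norm of a signal, or induced norm |
| $\Vert\cdot\Vert_t$ | $\ell_2$ norm of a signal truncated after time $t$ |
| $\chi_s$ | multiplication by the indicator of the window $[s,s+L)$ |
| $z_{[s]}$ | vector of the values of $z$ on that window |
| $K$ | a constant that may change from line to line |

## 2. Preliminaries

### 2.1. System description

Signals are sequences on $\mathbb Z$ that vanish at all sufficiently negative times. Linear time invariant (LTI) systems are causal and finite dimensional. For a stable LTI system $H$ with impulse response $H_k$, put $\|H\|_*=\sum_k(1+\sqrt{2k})\|H_k\|$. For every window length $L$,
$$\sum_s\|\chi_sv\|^2=L\|v\|^2,\qquad \sum_s\|\chi_sHv-H\chi_sv\|^2\le\|H\|_*^2\|v\|^2.\tag{2.1}$$
The second bound holds with constant $2k$ for a delay of $k$ steps, since at most $2k$ windows contain exactly one of $t$ and $t-k$. The general case follows from the triangle inequality.

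**Definition 2.1.** A *transition system* $T$ consists of a state set, a rest state $x^*$, a possibly nondeterministic transition relation and an output map $h(x,u)$. Inputs and outputs are real vectors. Every pair $(x,u)$ has a successor, the only successor of $(x^*,0)$ is $x^*$, and $h(x^*,0)=0$. A *trajectory* $z=(u,y)$ is the input and output of a run that is at rest at all sufficiently negative times. The set of trajectories with $u\in\ell_2$ is denoted by $\mathcal B(T)$.

**Assumption 2.2.** Each subsystem $T$ has a constant $c$ and stable LTI systems $G^0$, $G^\infty$ with the following properties.

(i) $\|y\|\le c\|u\|$ on $\mathcal B(T)$.

(ii) For every $L$ and $z=(u,y)\in\mathcal B(T)$, there are $z^s\in\mathcal B(T)$ with $\sum_s\|\chi_sz-z^s\|^2\le c^2\|u\|^2$.

(iii) For every $L$ and $\epsilon>0$ there is $\Lambda\ge1$ such that, for all $(u,y)\in\mathcal B(T)$ and all $v$ supported in a window of length $L$,
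$$\|y-Gv\|\le c\|u-v\|+\epsilon\|v\|$$
holds with $G=G^0$ if $\|v\|\le1/\Lambda$, and with $G=G^\infty$ if $\|v\|\ge\Lambda$.

Condition (ii) says that trajectories can be cut into windows at a bounded cost. Condition (iii) says that $T$ is nearly linear for very small and very large signals. We use one $c$ for all subsystems, and take $c\ge\|G^0\|_*,\|G^\infty\|_*$.

**Definition 2.3.** A *finite abstraction* is a transition system with finitely many states such that:

- the input acts through a finite valued quantizer that is constant on some ball $|u|<\mu$;
- a fixed number of consecutive zero inputs takes every run to $x^*$.

For instance, the symbolic model in Example 1 of [1], preceded by its input quantizer, is of this type once the zero-input self-loops at nonzero states are deleted.

**Proposition 2.4.** *Assumption 2.2 holds in each of the following cases.*

*(a) $T$ is a finite abstraction. Here $G^0=G^\infty=0$.*

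*(b) $T$ is given by $x^+=f(x,u)$, $y=h(x,u)$. The maps $f,h$ are globally Lipschitz and vanish at the origin, and $f$ is a uniform contraction in $x$ for some norm. The maps $\lambda^{-1}(f,h)(\lambda x,\lambda u)$ converge pointwise to linear maps as $\lambda\to0$ and as $\lambda\to\infty$.*

*Proof.* See Appendix. ∎

Case (b) includes stable LTI systems and static maps such as saturation and $\tanh$.

A *network* $\mathcal N$ consists of subsystems $T_1,\dots,T_N$, a stable LTI interconnection $M$ and a supply rate $\omega$:
$$\begin{bmatrix}u-r\\ e\end{bmatrix}=M\begin{bmatrix}y\\ d\end{bmatrix},\qquad M=\begin{bmatrix}A&B\\ C&D\end{bmatrix},\qquad \omega(d,e)=e^TQe+2e^TSd+d^TRd.\tag{2.2}$$
Here $u$ and $y$ stack the subsystem signals, $d$ and $e$ are the external input and output, and $r$ is an interconnection error. We assume that $Q\preceq0\preceq R$ and that $A$ is strictly causal. Every trajectory can therefore be continued from any time with $d=r=0$.

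For $\theta\in[0,1]$, let $G^{(\theta)}=(1-\theta)G^0+\theta G^\infty$, taken block diagonally over the subsystems. The *linearized network* $\Sigma_\theta$ is (2.2) with $y=G^{(\theta)}u$.

**Assumption 2.5.** The causal inverse of $I-AG^{(\theta)}$ is stable for every $\theta\in[0,1]$.

By compactness, these inverses are uniformly bounded. The assumption is automatic for finite abstractions. Assumptions 2.2 and 2.5 are in force throughout.

### 2.2. System relations

Write $M_{ij}$ for the blocks of $M$, where the index $0$ refers to the external signals.

**Definition 2.6.** Let $F_i\in\mathbb R^{n_i\times q}$ satisfy $F_i^TF_i=I_q$, for $i=0,\dots,N$. The corresponding *lift* of $\mathcal N$ has $n_i$ copies of $T_i$ and $n_0$ copies of the external signals. Its interconnection $M'$ has blocks $F_iF_j^T\otimes M_{ij}$, and its supply rate is the sum of $\omega$ over the $n_0$ copies. The lift is *rational* if all matrices $F_iF_j^T$ are rational.

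The matrices $F_i$ act on the copy index and play the role of ideal transformers. A lift satisfies
$$\bar y_i=F_i^Ty_i,\quad \bar d=F_0^Td,\quad(\bar u,\bar e)=M(\bar y,\bar d),\quad u_i=F_i\bar u_i+r_i,\quad e=F_0\bar e,\tag{2.3}$$
where $M$ acts separately on each of $q$ channels. In particular $\|M'\|=\|M\|$ and $\|M'\|_*=\|M\|_*$.

For an $n\times n$ matrix $P$ and a lift $\mathcal N'$, let $P\otimes\mathcal N'$ be the network with $n$ *layers*, each a copy of the subsystems and external signals of $\mathcal N'$, and with interconnection $P\otimes M'$. If $P$ is a nonzero orthogonal projection, this is again a lift of $\mathcal N$. To see this, write $P=EE^T$ with $E^TE=I$ and use the matrices $E\otimes F_i$.

### 2.3. Dissipativity

A quadratic form applied to signals is understood to be summed over time and over copies. For $\nu\ge0$ and $\delta>0$, put
$$J_{\nu,\delta}=\omega(d,e)+\nu\|d\|^2+\delta^{-1}\|r\|^2-\delta\|y\|^2.$$

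**Definition 2.7.** A network is *$(\nu,\delta)$-dissipative* if $J_{\nu,\delta}\ge0$ for every trajectory truncated after any time.

This is dissipativity from rest in the sense of [23]. It implies QSR dissipativity with matrices $(Q,S,R+\nu I)$ when $r=0$, and a finite gain from $(d,r)$ to $y$. It becomes weaker as $\nu$ increases or $\delta$ decreases. For $\omega=-|e|^2$ the level $\nu$ bounds the squared gain. For $\omega=d^Te$ it bounds the shortage of passivity.

**Definition 2.8.** A *supply rate of order $L$* for $T_i$ is a form
$$W_i(u,y)=\sum_s\left(y_{[s]}^TQ_iy_{[s]}+2y_{[s]}^TS_iu_{[s]}+u_{[s]}^TR_iu_{[s]}\right),\qquad Q_i\preceq0,$$
that is nonnegative on $\mathcal B(T_i)$. A *certificate at level $\nu$* consists of supply rates $W_i$ of any order and a number $\alpha>0$ such that
$$\sum_iW_i(u_i,y_i)+\alpha\|(y,d)\|^2\le\omega(d,e)+\nu\|d\|^2\tag{2.4}$$
for all $y,d\in\ell_2$, where $(u,e)=M(y,d)$. The *compositional bound* $\nu_{\rm diss}\in[0,\infty]$ is the infimum of the certified levels $\nu\geq0$.

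Order one gives the usual QSR test, and higher orders give integral quadratic constraints [16]. No form is imposed on the storage functions.

**Definition 2.9.** The *linear level* $\nu_{\rm lin}$ is the least $\nu\ge0$ such that $\omega(d,e)+\nu\|d\|^2\ge0$ for every $\theta\in[0,1]$ and every $\ell_2$ trajectory of $\Sigma_\theta$ with $r=0$.

Since $R\succeq0$, the signals (2.3) of a lift satisfy
$$\omega(d,e)+\nu\|d\|^2\ge\omega(\bar d,\bar e)+\nu\|\bar d\|^2,\tag{2.5}$$
with equality if $d=F_0\bar d$. In a linearized lift with $r=0$, the barred signals are $q$ trajectories of $\Sigma_\theta$. Hence all lifts have the same $\nu_{\rm lin}$. Moreover, $I-A'G^{(\theta)}$ acts as $q$ copies of $I-AG^{(\theta)}$ on the range of $\operatorname{diag}(F_1,\dots,F_N)$, and as the identity on its orthogonal complement. Assumption 2.5 therefore holds for all lifts, with a common bound.

## 3. Dissipativity of networks and their lifts

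In the following decision problem $\mathcal N$ is fixed, and the input is the list of rational matrices $F_iF_j^T$.

**Theorem 3.1.** *Let $\mathcal N$ satisfy Assumptions 2.2 and 2.5, and let*
$$\nu_{\rm lin}<\nu_0\le\nu_1<\nu_{\rm diss}.$$
*For every sufficiently small $\delta>0$, it is NP-hard to distinguish rational lifts of $\mathcal N$ that are not $(\nu_1,\delta)$-dissipative from those that are $(\nu_0,\delta)$-dissipative.*

We first determine the levels that lifts can have. We then construct the hard instances and prove the theorem.

### 3.1. Bounds that hold for all lifts

**Proposition 3.2.** *Let $\nu\ge0$.*

*(a) If $\nu>\nu_{\rm diss}$, there is $\delta>0$ such that every lift is $(\nu,\delta)$-dissipative.*

*(b) If $\delta>0$ and $\nu+\delta<\nu_{\rm diss}$, some rational lift has an $\ell_2$ trajectory with $J_{\nu,\delta}<0$.*

*(c) If $G^0=G^\infty$ and $\nu<\nu_{\rm lin}$, no lift is $(\nu,\delta)$-dissipative for any $\delta>0$.*

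*Proof.* See Appendix. ∎

Part (a) adapts the argument of [16]. Part (b) follows the separation and factorization approach of [17][15], except that the bad trajectory must be assembled from copies of the given subsystems. By (a), the upper end of the gap in Theorem 3.1 cannot be raised. By (c), the lower end cannot be reduced for finite abstractions.

### 3.2. Lifts that are hard to distinguish

**Definition 3.3.** Let $0<\eta<1$. A subspace $\mathcal V\subseteq\mathbb R^n$ is *$\eta$-scale-free* if
$$\sum_{k:\ \eta\le|f_k|\le1/\eta}f_k^2\le\eta|f|^2\qquad\text{for all }f\in\mathcal V.$$

Since $f$ can be rescaled, no range of amplitudes of ratio $\eta^{-2}$ carries more than a fraction $\eta$ of its energy.

**Lemma 3.4.** *Fix $0<\eta<1$. Given the rational orthogonal projection onto a nonzero subspace $\mathcal V$, it is NP-hard to distinguish the case that $\mathcal V$ contains a nonzero 0–1 vector from the case that $\mathcal V$ is $\eta$-scale-free.*

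*Proof.* See Appendix. ∎

**Theorem 3.5.** *Let $\nu>\nu_{\rm lin}$. There is $\delta_0>0$ with the following property. For every lift $\mathcal N'$ of $\mathcal N$ there is $\eta>0$ such that $P\otimes\mathcal N'$ is $(\nu,\delta_0)$-dissipative whenever $P$ is the orthogonal projection onto a nonzero $\eta$-scale-free subspace.*

*Proof.* See Appendix. ∎

*Proof of Theorem 3.1.* Take $\delta_0$ from Theorem 3.5 at level $\nu_0$. Fix $\delta\le\delta_0$ with $\nu_1+\delta<\nu_{\rm diss}$. Proposition 3.2(b) gives a rational lift $\mathcal N'$ with an $\ell_2$ trajectory $\zeta$ on which $J_{\nu_1,\delta}<0$. Theorem 3.5 gives $\eta$ for this lift. These objects are fixed, so $P\mapsto P\otimes\mathcal N'$ maps the instances of Lemma 3.4 to rational lifts in polynomial time.

Suppose that $Pg=g$ for a nonzero 0–1 vector $g$. Run $\zeta$ in the layers with $g_k=1$ and leave the other layers at rest. Since $(P\otimes M')(g\otimes w)=g\otimes M'w$, this is a trajectory of $P\otimes\mathcal N'$. Its value of $J_{\nu_1,\delta}$ is $|g|^2$ times that of $\zeta$, so some truncation gives a negative value.

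If instead the range of $P$ is $\eta$-scale-free, then $P\otimes\mathcal N'$ is $(\nu_0,\delta)$-dissipative by Theorem 3.5. ∎

**Corollary 3.6.** *In the setting of Theorem 3.1, consider a polynomial time test that accepts only $(\nu_1,\delta)$-dissipative lifts. Unless $\mathrm P=\mathrm{NP}$, it rejects infinitely many lifts that are even $(\nu_0,\delta)$-dissipative. Unless $\mathrm{NP}=\mathrm{coNP}$, this remains true if the test may be supplied with a proof of polynomial size.*

*Proof.* The reduction sends unsatisfiable formulas to $(\nu_0,\delta)$-dissipative lifts, and satisfiable formulas to lifts that must be rejected. Finitely many exceptions could be stored in a table. The test would then decide satisfiability, or verify short proofs of unsatisfiability. ∎

**Remark 3.7.**

1. Corollary 3.6 covers any storage function or abstraction of the whole network that has polynomial size and can be checked in polynomial time.
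2. Fix finitely many types of subsystems, a number $\delta$, and bounds on $\|M\|_*$, $\nu$ and the norm of $\omega$. The proof of Proposition 3.2(b) then uses a finite list of supply rates for each type, independent of $N$. If all lifts are $(\nu,\delta)$-dissipative, nonnegative combinations from these lists certify the level $\nu+\delta$. The compositional test is thus a convex problem in $O(N)$ weights.
3. Theorem 3.1 is a worst case statement. Other methods can be better on particular networks, as Example 1 shows.

## 4. Examples

Both examples use $\omega=-|e|^2$ and the quantizer given by $y=\operatorname{sign}u$ for $|u|\ge1/2$ and $y=0$ otherwise. This is a finite abstraction with one state, and $4u^2-y^2$ is a supply rate for it. In both examples $\nu_{\rm lin}=0$.

**Example 1.** Connect two quantizers by
$$u_1=d,\qquad u_2(t)=\tfrac14y_1(t-1),\qquad e=y_2.$$
Since $|u_2|\le1/4$, the output is always zero. The supply rates $p_i(4u_i^2-y_i^2)$ give a certificate when $p_2>1$, $p_1>p_2/4$ and $\nu>4p_1$. Hence $\nu_{\rm diss}\le1$.

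Now take the lift with $q=1$, $F_0=F_2=1$ and $F_1=\frac12(1,1,1,1)^T$. A unit pulse in $d$ triggers all four copies of the first quantizer. At the next step $u_2=1/2$ and $e=1$. Proposition 3.2(a) gives $\nu_{\rm diss}=1$. For every $\epsilon\in(0,1/2)$ and small $\delta$, it is therefore NP-hard to distinguish lifts that meet the level $\epsilon$ from lifts that fail the level $1-\epsilon$.

**Example 2.** Consider one quantizer with $u(t)=\rho y(t-1)+d(t)$ and $e=y$, where $\rho>0$. Its lifts include
$$u(t)=\rho Py(t-1)+Pd(t),\qquad e=Py,$$
for orthogonal projections $P$. If $\rho<1/2$, the small gain inequality bounds the gain of all of them by $2/(1-2\rho)$.

If $\rho\ge1/2$, a unit pulse sets the output of the scalar network to $1$ forever. Apply Lemma 3.4, and Theorem 3.5 with $\mathcal N'=\mathcal N$. For every $\epsilon>0$, it is NP-hard to distinguish networks in which some pulse produces a permanent nonzero output from networks with gain at most $\epsilon$. This statement concerns the exact interconnection, with $r=0$.

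## 5. Dissipativity of sparsely interconnected systems

The projections used above may be dense, whereas large physical networks are usually sparse. The hardness does not depend on density.

**Theorem 5.1.** *Under the hypotheses of Theorem 3.1, fix a sufficiently small $\delta>0$ and any $\epsilon>0$. The same distinction is NP-hard for networks of copies of $T_1,\dots,T_N$ with the following properties.*

1. *Each subsystem and each external channel is connected to a bounded number of others, independently of the size of the network.*
2. *The interconnection has norm at most $\|M\|$ and is within $\epsilon$, in operator norm, of the interconnection of a lift.*

*Proof.* See Appendix. ∎

The degree bound depends on $\mathcal N,\nu_0,\nu_1,\delta$ and $\epsilon$, and the construction makes it very large.

## 6. Conclusion

For the networks considered here, the compositional bound is valid for every lift, and no polynomial time test certifies a smaller level on all lifts that perform nearly at the linear level, unless $\mathrm P=\mathrm{NP}$. A scalable method with a better guarantee must therefore use structure of the interconnection that excludes these instances.

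The results do not cover continuous time networks, or abstractions that can keep producing output without input, such as general quasi-dissipative models in [1]. When $G^0\ne G^\infty$, we have not shown that $\nu_{\rm lin}$ is the lowest possible end of the gap.

## Appendix

### Proof of Proposition 2.4

(a) Let $n_a$ be the number of times at which $|u(t)|\ge\mu$. A nonzero output or a state other than $x^*$ occurs only within a bounded number of steps after such a time. Hence $\|y\|^2$ and the number of times with $x(t)\ne x^*$ are both at most $Kn_a$. Since $n_a\le\|u\|^2/\mu^2$, (i) follows.

For (ii), fix a finite run from $x^*$ to each reachable state, with the empty run for $x^*$. Let $z^s$ follow the run to $x(s)$, agree with $z$ on the window, and have zero input afterwards. Then $\|\chi_sz-z^s\|^2\le K$, and this error vanishes if $x(s)=x(s+L)=x^*$. Summing over $s$ gives (ii).

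If $\|v\|\le\mu/2$, then $n_a\le4\|u-v\|^2/\mu^2$. For every $v$ supported in a window, $n_a\le L+\|u-v\|^2/\mu^2$. These two bounds give (iii).

(b) By contraction, the maps from $u$ to $x$ and to $y$ are Lipschitz on $\ell_2$. This gives (i). Let $z^s$ be the response to $\chi_su$. The state error decays geometrically inside the window, and the state decays geometrically after it. Thus $\|\chi_sz-z^s\|\le K(|x(s)|+|x(s+L)|)$, which gives (ii).

The rescaled systems and their linear limits have the same Lipschitz and contraction constants. Their responses to a finitely supported input converge at each time and have a common geometric tail, so they converge in $\ell_2$. The common Lipschitz bound makes this convergence uniform on the compact set of unit inputs supported in $[0,L)$. Comparing the responses to $u$ and $v$ now gives (iii). ∎

### A continuation lemma

This is the homotopy argument of [16], written for nondeterministic subsystems. Let $\mathcal N^\tau$ be obtained by replacing $y$, in (2.2) and in $J_{\nu,\delta}$, by $y^\tau=\tau y+(1-\tau)G^0u$. Note that $\|y^\tau\|\le c\|u\|$.

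**Lemma A.1.** *If $J_{\nu,\delta}\ge0$ on all $\ell_2$ trajectories of $\mathcal N^\tau$, for all $\tau\in[0,1]$, then $\mathcal N$ is $(\nu,\delta)$-dissipative.*

*Proof.* Since $Q\preceq0$, the hypothesis gives
$$\delta\|y^\tau\|^2\le K\|d\|(\|d\|+\|y^\tau\|)+\delta^{-1}\|r\|^2.$$
Hence $\|u\|\le K_1(\|d\|+\|r\|)$ on $\ell_2$ trajectories, with $K_1$ independent of $\tau$.

Call $\tau$ good if every trajectory of $\mathcal N^\tau$ with $d,r\in\ell_2$ is in $\ell_2$. By Assumption 2.5, $0$ is good. If $\tau$ is good, continuing a trajectory after time $t$ with $d=r=0$ shows that $\|u\|_t\le K_1(\|d\|_t+\|r\|_t)$. Similarly, (i) gives $\|y\|_t\le c\|u\|_t$.

A trajectory of $\mathcal N^{\tau'}$ is a trajectory of $\mathcal N^\tau$ in which $r$ is changed by $(\tau'-\tau)A(y-G^0u)$. The truncated norm of this change is at most $2c\|A\||\tau'-\tau|\|u\|_t$. Thus $\tau'$ is good if $\tau$ is good and $4c\|A\|K_1|\tau'-\tau|\le1$. It follows that $1$ is good.

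Finally, continue any truncated trajectory of $\mathcal N$ with $d=r=0$. The result is in $\ell_2$, and the terms added to $J_{\nu,\delta}$ are nonpositive. So the truncated sum is nonnegative. ∎

### Proof of Proposition 3.2

**Part (a).** Fix a certificate at level $\nu$. The constants below do not depend on the lift.

Drive $T_i$ with $\lambda v$, where $v$ has finite support, and let $\lambda\to0$. By (iii), $W_i(v,G_i^0v)\ge0$. By density this holds for all $v\in\ell_2$. Since $W_i$ is concave in the output, $W_i(u,y^\tau)\ge0$ on $\mathcal B(T_i)$ for all $\tau\in[0,1]$.

Take an $\ell_2$ trajectory of $(\mathcal N')^\tau$ for a lift $\mathcal N'$. Write $y$ for $y^\tau$ and put $\varrho=\|(\bar y,\bar d)\|$. Then $\|\bar u\|\le K\varrho$ and $\|y\|\le K(\varrho+\|r\|)$. Since $F_i$ is an isometry and $Q_i\preceq0$, we have $W_i(F_i\bar u_i,y_i)\le W_i(\bar u_i,\bar y_i)$. By (2.4) and (2.5),
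$$0\le\sum_iW_i(u_i,y_i)\le\omega(d,e)+\nu\|d\|^2-\alpha\varrho^2+K\|r\|(\varrho+\|r\|).$$
Therefore
$$J_{\nu,\delta}\ge\tfrac\alpha2\varrho^2+(\delta^{-1}-K)\|r\|^2-\delta K(\varrho^2+\|r\|^2),$$
which is nonnegative for small $\delta$. Lemma A.1 completes the proof.

**Part (b).** The window length $L$ will be fixed at the end. Constants depend only on $c,\nu,\delta$ and bounds on $\|M\|_*$ and the norm of $\omega$.

For a signal $z$, put $\Gamma(z)=\sum_sz_{[s]}z_{[s]}^T$. We identify a supply rate with its symmetric matrix, so that $W(z)=\operatorname{tr}W\Gamma(z)$. The *Gram matrix* of a signal supported in $[0,L)$, with channels $z^1,\dots,z^q$, is $\sum_lz^l_{[0]}(z^l_{[0]})^T$.

*Step 1: a finite list of supply rates.* For a subsystem $T$, let $\mathcal K$ be the convex cone of matrices
$$\sum_ja_j\Gamma(z_j)-\operatorname{diag}(0,Y),\qquad a_j\ge0,\quad z_j=(u_j,y_j)\in\mathcal B(T),\quad Y\succeq0.$$
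The sum is finite and $Y$ occupies the output block. The dual cone of $\mathcal K$ consists exactly of the supply rates of order $L$.

Consider the positive semidefinite matrices of trace one whose distance from $\mathcal K$ in trace norm is at least $1/L$. They form a compact set, and each pairs negatively with some supply rate. Hence there is a finite list $\mathcal F(T)$ of supply rates such that each of them pairs negatively with a member of the list.

*Step 2: realization by copies of $T$.* Let $z^*=(u^*,y^*)$ be a $q$-channel signal supported in $[0,L)$. Suppose that its Gram matrix $\Gamma^*$ pairs nonnegatively with all of $\mathcal F(T)$. We claim that, for every large $\lambda$, there are an isometry $F\in\mathbb R^{n\times q}$ and $n$ trajectories in $\mathcal B(T)$, stacked as $(u,y)$, such that
$$\|u-\lambda Fu^*\|+\|F^Ty-\lambda y^*\|\le K\lambda\|z^*\|/\sqrt L.\tag{A.1}$$

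This is trivial if $z^*=0$. Otherwise Step 1 gives $a_j,z_j,Y$ with
$$\Big\|\Gamma^*+\operatorname{diag}(0,Y)-\sum_ja_j\Gamma(z_j)\Big\|_{\rm tr}<\|z^*\|^2/L.$$
Taking the trace of the input block gives $L\sum_ja_j\|u_j\|^2\le2\|z^*\|^2$.

Take a sufficiently large finite set of windows of each $z_j$. Shift them to $[0,L)$, repeat each $\lfloor\lambda^2a_j\rfloor$ times, and use them as the channels of a signal $\tilde z$. Let $z^\circ$ be $\lambda z^*$ followed by channels with zero input and with output Gram matrix $\lambda^2Y$. For large $\lambda$, the Gram matrices of $\tilde z$ and $z^\circ$ differ by at most $\lambda^2\|z^*\|^2/L$ in trace norm. Add zero channels until both signals have the same number $n$ of channels, at least the size of the Gram matrices.

The Powers–Størmer inequality [19] states that $\|X_1^{1/2}-X_2^{1/2}\|_{\rm F}^2\le\|X_1-X_2\|_{\rm tr}$ for $X_1,X_2\succeq0$, where $\|\cdot\|_{\rm F}$ is the Frobenius norm. Regard the two signals as matrices with one row per channel. Their polar decompositions then give an orthogonal $n\times n$ matrix $O$ with
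$$\|\tilde z-Oz^\circ\|\le\lambda\|z^*\|/\sqrt L.$$
Let $F$ consist of the first $q$ columns of $O$. Then $\tilde z$ satisfies (A.1). Replace each of its channels by the trajectory provided by (ii). The total squared change is at most
$$c^2\lambda^2\sum_ja_j\|u_j\|^2\le2c^2\lambda^2\|z^*\|^2/L.$$
This proves the claim.

*Step 3: separation.* Let $\mathcal Z$ be the closed convex hull of the matrices $\Gamma(u,y,d,e)/L$ with $\|(y,d)\|=1$ and $(u,e)=M(y,d)$. This set is compact. For $W\in\mathcal F(T_i)$, let $a_{i,W}$ be the linear functional that pairs $W$ with the $(u_i,y_i)$ block. Let $b$ be the functional given by summing $\omega+(\nu+\delta)|d|^2$ over one window. On the matrices generating $\mathcal Z$, these functionals equal $W(u_i,y_i)/L$ and $\omega(d,e)+(\nu+\delta)\|d\|^2$.

Suppose that no point of $\mathcal Z$ has $b\le0$ and all $a_{i,W}\ge0$. Strict separation gives nonnegative weights such that $p_0b-\sum p_{i,W}a_{i,W}$ has a positive minimum on $\mathcal Z$. By compactness we may take $p_0>0$. Dividing by $p_0$ gives a certificate at level $\nu+\delta$, a contradiction.

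So such a point exists. Write it as the Gram matrix of a $q$-channel signal $(u^*,y^*,d^*,e^*)$ supported in $[0,L)$. Then
$$\|(y^*,d^*)\|=1,\qquad\|(u^*,e^*)\|\le K,\qquad\|(u^*,e^*)-M(y^*,d^*)\|\le K/\sqrt L.$$
Indeed, the square of each left side is linear in the Gram matrix, and the relations hold on the generators by (2.1). We also have $\omega(d^*,e^*)+(\nu+\delta)\|d^*\|^2\le0$.

*Step 4: the lift.* Apply Step 2 to each $(u_i^*,y_i^*)$ with a common $\lambda$. This gives matrices $F_i$ and trajectories of copies of $T_i$. Put $F_0=I_q$ and $d=\lambda d^*$, and define $r$ and $e$ by (2.3). Summing the squares of (A.1) over $i$ gives
$$\|r\|+\|e-\lambda e^*\|+\|\bar y-\lambda y^*\|\le K\lambda/\sqrt L.$$
Since $\|y\|\ge\|\bar y\|$,
$$\lambda^{-2}J_{\nu,\delta}\le\omega(d^*,e^*)+\nu\|d^*\|^2-\delta\|y^*\|^2+K/\sqrt L\le-\delta+K/\sqrt L.$$
This is negative for large $L$. Rational isometries are dense, by the Cayley transform. Perturb each $F_i$ to a rational isometry, keep $u,y,d$, and recompute $r,e$. A small perturbation preserves the strict inequality.

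**Part (c).** The linearization of any lift has an $\ell_2$ trajectory with $r=0$ and $\omega(d,e)+\nu\|d\|^2<0$. Approximate its subsystem input by a finitely supported $v$. Drive the actual subsystems with $\lambda v$, take the external input $\lambda d$, and define $r,e$ by (2.3). By (iii), this trajectory divided by $\lambda$ is arbitrarily close to the linear one when the approximation is good and $\lambda$ is small. Hence $J_{\nu,\delta}<0$. ∎

### Proof of Lemma 3.4

We use the following form of the PCP theorem [12]. Consider 3-CNF formulas with three distinct variables in each clause and five occurrences of each variable. For some $\epsilon_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\epsilon_0$ of the clauses. We call formulas of the second kind *far*.

**Step 1: a subspace of assignments.** Let $\mathcal I$ be the set of clauses. Introduce a coordinate $a_{i,\sigma}$ for each clause $i$ and each of its seven satisfying assignments $\sigma$. Let $\mathcal H$ be the subspace defined by
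$$\sum_\sigma a_{i,\sigma}=\sum_\sigma a_{i',\sigma},\qquad\sum_\sigma\sigma(x)a_{i,\sigma}=\sum_\sigma\sigma(x)a_{i',\sigma}.\tag{A.2}$$
The first equation is imposed for all $i,i'$. The second is imposed whenever both clauses contain the variable $x$, and $\sigma(x)\in\{0,1\}$. The subspace is nonzero, since the seven coordinates of a clause enter through only four sums. A satisfying assignment gives an element of $\mathcal H$ in which each block $a_i$ is a standard basis vector.

Suppose that the formula is far. We claim that there is an absolute constant $\kappa<1$ such that every solution of (A.2) *with values in any normed space* satisfies
$$\sum_i\max_\sigma\|a_{i,\sigma}\|^2\le\kappa\sum_{i,\sigma}\|a_{i,\sigma}\|^2.\tag{A.3}$$

Let $s$ and $s_x$ be the common values of the sums in (A.2). Let $\sigma_i$ attain the maximum for clause $i$, and put $\varepsilon_i=\sum_{\sigma\ne\sigma_i}\|a_{i,\sigma}\|$. For each variable $x$ of clause $i$,
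$$\|s_x-\sigma_i(x)s\|\le\varepsilon_i.$$
Set $x$ to $1$ exactly when $\|s_x-s\|<\|s\|/2$. If $\varepsilon_i<\|s\|/2$, this assignment agrees with $\sigma_i$ and so satisfies clause $i$. Since the formula is far, $\sum_i\varepsilon_i^2\ge\epsilon_0|\mathcal I|\|s\|^2/4$. Using $\|a_{i,\sigma_i}\|\le\|s\|+\varepsilon_i$, we obtain
$$\sum_i\|a_{i,\sigma_i}\|^2\le\Big(\frac8{\epsilon_0}+2\Big)\sum_i\varepsilon_i^2\le K_0\sum_i\sum_{\sigma\ne\sigma_i}\|a_{i,\sigma}\|^2,\qquad K_0=\frac{48}{\epsilon_0}+12.$$
Thus (A.3) holds with $\kappa=K_0/(1+K_0)$.

**Step 2: tensor powers.** An element $a\in\mathcal H^{\otimes k}$ consists of blocks $a_{\mathbf i}\in\mathbb R^b$, where $\mathbf i\in\mathcal I^k$ and $b=7^k$. For a satisfiable formula, some element has a standard basis vector in every block. For a far formula, every element satisfies
$$\sum_{\mathbf i}|a_{\mathbf i}|_\infty^2\le\kappa^k\sum_{\mathbf i}|a_{\mathbf i}|^2.\tag{A.4}$$

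To prove this, write the coordinates as $a_{i,\sigma,\mathbf i',\boldsymbol\sigma'}$. For fixed $\mathbf i'$, apply (A.3) to the vectors indexed by $\boldsymbol\sigma'$, with the maximum norm. This gives
$$\sum_i\max_{\sigma,\boldsymbol\sigma'}a_{i,\sigma,\mathbf i',\boldsymbol\sigma'}^2\le\kappa\sum_{i,\sigma}\max_{\boldsymbol\sigma'}a_{i,\sigma,\mathbf i',\boldsymbol\sigma'}^2.$$
Sum over $\mathbf i'$. For fixed $(i,\sigma)$ the remaining array lies in $\mathcal H^{\otimes(k-1)}$, so (A.4) follows by induction.

**Step 3: spreading one block over many amplitudes.** Put
$$n_\eta=1+\log_{4/3}(306\eta^{-6}),$$
and fix an integer $m\ge6n_\eta/\eta$. For $j=1,\dots,2m$, let $p_j=2^{-j}$ and $\beta_j=2^{j+\min(j,m)}$. Let $\Pr_j$ be the distribution on $\{0,1\}^b$ with independent coordinates of mean $p_j$.

Take $w\in\mathbb R^b$ and let $\bar w$ be the sum of its entries. Let $Z_j=\xi^Tw$ with $\xi$ distributed according to $\Pr_j$. Define
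$$\pi_j=\mathbb EZ_j^2=p_j^2\bar w^2+p_j(1-p_j)|w|^2,\qquad\mathcal E(w)=\sum_j\beta_j\pi_j.$$
We have $\beta_jp_j^2\le1$, with equality for $j\le m$. We also have $\beta_jp_j\le2^m$, with equality for $j\ge m$. Together with $p_j\le1/2$, these facts give
$$\beta_j\pi_j\le\bar w^2+2^m|w|^2\le\frac2m\mathcal E(w),\qquad|w|^2\le\mathcal E(w),\qquad\frac14\pi_j\le\pi_{j+1}\le\frac34\pi_j.\tag{A.5}$$

Call $w$ *regular* if $|w|_\infty^2\le\pi_{2m}$. If $w$ is not regular, then $\sum_j\beta_j\le2^{3m+1}$ and (A.5) give
$$\mathcal E(w)\le2^{7m+1}|w|_\infty^2.\tag{A.6}$$

If $w$ is regular, independence gives
$$\mathbb E(Z_j-\mathbb EZ_j)^4\le3\pi_j^2+|w|_\infty^2\pi_j\le4\pi_j^2.$$
Since $|\mathbb EZ_j|\le\sqrt{\pi_j}$, it follows that $\mathbb EZ_j^4\le(1+\sqrt2)^4\pi_j^2\le34\pi_j^2$. Therefore
$$\mathbb E\big[Z_j^2\,\mathbf 1(\eta\le|Z_j|\le1/\eta)\big]\le\eta^{-2}\min(1,34\pi_j^2).$$
The right side is at most $\eta\pi_j/3$ unless $\eta^3/102<\pi_j<3/\eta^3$. By (A.5), at most $n_\eta$ indices lie in this range, and each has $\beta_j\pi_j\le2\mathcal E(w)/m$. Hence every regular $w$ satisfies
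$$\sum_j\beta_j\,\mathbb E\big[Z_j^2\,\mathbf 1(\eta\le|Z_j|\le1/\eta)\big]\le\tfrac23\eta\,\mathcal E(w).\tag{A.7}$$

**Step 4: the subspace.** The integer $m$ does not depend on $k$, so we may choose $k$ with $2^{7m+1}\kappa^k\le\eta/3$. Define a linear map $\Phi$ as follows. For every $\mathbf i$, $j$ and $\xi\in\{0,1\}^b$, the vector $\Phi a$ has the entry $\xi^Ta_{\mathbf i}$, repeated $2^{2mb}\beta_j\Pr_j(\xi)$ times. These multiplicities are positive integers, and
$$|\Phi a|^2=2^{2mb}\sum_{\mathbf i}\mathcal E(a_{\mathbf i}).$$
In particular $\Phi$ is injective. Put $\mathcal V=\Phi(\mathcal H^{\otimes k})$. There are $O(|\mathcal I|^k)$ coordinates, and the projection onto $\mathcal V$ is computed in polynomial time by rational linear algebra.

For a satisfiable formula, the element found in Step 2 is mapped to a nonzero 0–1 vector. For a far formula, (A.4)–(A.6) show that the irregular blocks of any $a\in\mathcal H^{\otimes k}$ carry at most a fraction $\eta/3$ of $|\Phi a|^2$. By (A.7), the entries with modulus in $[\eta,1/\eta]$ that come from regular blocks carry at most a fraction $2\eta/3$. Thus $\mathcal V$ is $\eta$-scale-free. ∎

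### Proof of Theorem 3.5

The constants $K$ and $\alpha$ depend only on $\mathcal N$ and $\nu$. They do not depend on $\mathcal N'$, $P$, $L$ or $\tau$.

**Step 1: a linear estimate.** There is $\alpha>0$ such that, for all $\theta\in[0,1]$ and *all* $\ell_2$ signals $\zeta=(u,y,d,e)$ with the dimensions of $\mathcal N'$,
$$\omega(d,e)+\nu\|d\|^2\ge\alpha\|\zeta\|^2-K\varrho^2,\tag{A.8}$$
where
$$\varrho^2=\|(u,e)-M'(y,d)\|^2+\|y-G^{(\theta)}u\|^2.$$
Indeed, the linearized lifts are uniformly stable. So $\zeta$ is within $K\varrho$ of the exact linear trajectory with the same $d$, and that trajectory has norm at most $K\|d\|$. The left side of (A.8) is therefore at least $(\nu-\nu_{\rm lin})\|d\|^2-K\varrho(\varrho+\|d\|)$, while $\|\zeta\|\le K(\|d\|+\varrho)$. These two bounds give (A.8).

**Step 2: choice of $\eta$.** Regard all subsystems of $\mathcal N'$ as one stacked system. It satisfies Assumption 2.2 with the same $c$. Only the large signal case of (iii) needs comment. A subsystem whose part $v_i$ has norm below its own threshold $\Lambda_i$ satisfies
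$$\|y_i-G_i^\infty v_i\|\le c\|u_i-v_i\|+2c\Lambda_i.$$
The last terms are negligible compared with $\|v\|$ once the threshold of the stacked system is large enough.

Fix $L\ge2$. Let $\Lambda$ be the threshold of the stacked system for $\epsilon=L^{-1/2}$, and let $\Delta$ be $L$ times its input dimension. Put
$$\eta=\min\Big\{\frac1{\Lambda\sqrt\Delta},\ \frac1{L\Delta}\Big\}.$$

**Step 3: the layers are nearly linear on windows.** Let $P$ project onto an $\eta$-scale-free subspace $\mathcal V$. Take an $\ell_2$ trajectory of $(P\otimes\mathcal N')^\tau$, put $v=u-r$, and index the layers by $k$. For each time and each scalar input coordinate, the vector $(v_k)_k$ lies in $\mathcal V$.

Call $(s,k)$ *intermediate* if $1/\Lambda<\|\chi_sv_k\|<\Lambda$. In that case the largest of the $\Delta$ entries of $\chi_sv_k$ has modulus in $[\eta,1/\eta]$, and its square is at least $\|\chi_sv_k\|^2/\Delta$. Since $\mathcal V$ is scale-free,
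$$\sum_{(s,k)\ \text{intermediate}}\|\chi_sv_k\|^2\le\Delta\eta\sum_s\|\chi_sv\|^2\le\|v\|^2.\tag{A.9}$$

Put $\theta_{s,k}=1$ if $\|\chi_sv_k\|\ge\Lambda$, and $\theta_{s,k}=0$ otherwise. By (ii), the window $\chi_s(u_k,y_k)$ is within $\varepsilon_{s,k}$ of a trajectory of the stacked system, where $\sum_{s,k}\varepsilon_{s,k}^2\le c^2\|u\|^2$. The input of that trajectory is within $\varepsilon_{s,k}+\|\chi_sr_k\|$ of $\chi_sv_k$. If $(s,k)$ is not intermediate, (iii) gives
$$\|\chi_sy_k-G^{(\theta_{s,k})}\chi_sv_k\|\le(1+c)\varepsilon_{s,k}+c\|\chi_sr_k\|+L^{-1/2}\|\chi_sv_k\|.$$
If $(s,k)$ is intermediate, (i) gives the same bound with $2c$ in place of $L^{-1/2}$. Squaring, summing, and using (2.1), (A.9) and $u=v+r$, we obtain the case $\tau=1$ of
$$\sum_{s,k}\|\chi_sy_k^\tau-G^{(\tau\theta_{s,k})}\chi_sv_k\|^2\le K(\|v\|^2+L\|r\|^2).\tag{A.10}$$
For the same signals, the case $\tau=0$ follows from (2.1) applied to $G^0$. The expression inside the norm is affine in $\tau$, so (A.10) holds for all $\tau\in[0,1]$.

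**Step 4: diagonalization.** Let $\Theta_s=\operatorname{diag}_k(\theta_{s,k})$. Choose a matrix $E_s$ whose columns are an orthonormal basis of $\mathcal V$ and for which $E_s^T\Theta_sE_s$ is diagonal. Its diagonal entries $\vartheta_{s,l}$ lie in $[0,1]$.

Put $\zeta=(v,Py^\tau,Pd,e)$. All four signals take values in $\mathcal V$ with respect to the layer index, and $(v,e)=M'(Py^\tau,Pd)$ layer by layer. Apply (A.8) to channel $l$ of $E_s^T\chi_s\zeta$, with $\theta=\tau\vartheta_{s,l}$, and sum over $s$ and $l$.

By (2.1), the interconnection residuals contribute at most $K\|\zeta\|^2$. Since $G^{(\theta)}$ is affine in $\theta$ and $v=E_sE_s^Tv$, the subsystem residuals are the images under $E_s^T$ of those in (A.10). Hence
$$L\big(\omega(Pd,e)+\nu\|Pd\|^2\big)\ge(\alpha L-K)\|\zeta\|^2-KL\|r\|^2.$$
Now fix $L\ge\max(2,2K/\alpha)$. Since $e=Pe$ and $R\succeq0$, replacing $Pd$ by $d$ does not decrease the left side. Also $\|y^\tau\|\le c(\|v\|+\|r\|)$. Therefore
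$$J_{\nu,\delta}\ge\big(\tfrac\alpha2-2\delta c^2\big)\|v\|^2+\big(\delta^{-1}-K-2\delta c^2\big)\|r\|^2.$$
This is nonnegative for some $\delta=\delta_0$ that depends only on $\mathcal N$ and $\nu$. Lemma A.1 completes the proof. ∎

### Proof of Theorem 5.1

We first approximate the projection $P$ of Lemma 3.4 by a sparse matrix. All constants are independent of the formula.

On any number of vertices, one can construct in polynomial time a graph of bounded degree whose Laplacian has its second eigenvalue bounded below by a positive constant [3, Chapter 21]. Place such a graph on the clauses. Define $a^T\mathcal L_1a$ as the sum of the squared errors in (A.2), using the first equation only along the edges of this graph. Then $\mathcal L_1$ has kernel $\mathcal H$, bounded norm, and boundedly many nonzero entries per row.

Compare each sum in (A.2) with its average, taken over all clauses for the first sum and over the clauses containing $x$ for the second. The total squared deviation is at most $Ka^T\mathcal L_1a$. The map from the seven coordinates of a clause to its four sums is onto, because seven vertices of the cube affinely span $\mathbb R^3$. Correcting each clause separately therefore gives
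$$\operatorname{dist}(a,\mathcal H)^2\le Ka^T\mathcal L_1a.$$
So the nonzero eigenvalues of $\mathcal L_1$ lie in a fixed interval $[1/K,K]$.

The Kronecker sum $\mathcal L_k$ of $k$ copies of $\mathcal L_1$ has kernel $\mathcal H^{\otimes k}$ and the same sparsity and spectral properties, with new constants. The map $\Phi$ is block diagonal with identical injective blocks of fixed size. With $\Phi^+$ denoting its pseudoinverse, the matrix
$$\mathcal L=I-\Phi\Phi^++(\Phi^+)^T\mathcal L_k\Phi^+$$
has kernel $\mathcal V$ and again has these properties.

Put $\tilde P=(I-\mathcal L/K)^l$, with an integer $K\ge\|\mathcal L\|$. This is a rational symmetric contraction that fixes $\mathcal V$. For any $\epsilon'>0$, a fixed $l$ gives $\|\tilde P-P\|\le\epsilon'$, and $\tilde P$ then has boundedly many nonzero entries per row.

Now choose $\nu'\in(\nu_{\rm lin},\nu_0)$, take $\delta_0$ from Theorem 3.5 at level $\nu'$, and require $2\delta\le\delta_0$. Repeat the proof of Theorem 3.1 with $\tilde P\otimes\mathcal N'$. The violating trajectory is unchanged, since $\tilde Pg=g$.

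In the scale-free case, $P\otimes\mathcal N'$ is $(\nu',2\delta)$-dissipative. A trajectory of $\tilde P\otimes\mathcal N'$ becomes one of $P\otimes\mathcal N'$ after $r$ and $e$ are changed by at most $K\epsilon'\|(y,d)\|_t$ in truncated norm. Using $\|r+r'\|_t^2\le2\|r\|_t^2+2\|r'\|_t^2$, we find that its truncation after time $t$ satisfies
$$J_{\nu_0,\delta}\ge(\nu_0-\nu')\|d\|_t^2+\delta\|y\|_t^2-K\big(\epsilon'+\epsilon'^2/\delta\big)\|(y,d)\|_t^2.$$
This is nonnegative for small $\epsilon'$. Taking also $\epsilon'\|M\|\le\epsilon$ gives the second property. ∎
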